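# When Many Verifiers Cannot Prevent Model Collapse: Similarity-Based Selection as Lossy Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model retrained on samples filtered by one data silo collapses toward that silo. The natural remedy is to let many silos share the filtering. We show that this remedy has a hard limit. We study a nonparametric learner that resamples its accumulated pool, and $K$ silos that hold $m$ records each and keep a fraction $\alpha\le 1/2$ of the generated samples. Their scores may be adaptive and coordinated. We require only that a silo prefer a sample that is closer to every one of its records. For independent sub-Gaussian records with covariance proxy $\Gamma$, and any initial model with full support and finite variance, the limiting total variance is, with high probability,
$$O\big(\|\Gamma\|\log(m/\alpha)+\operatorname{tr}\Gamma/(\alpha K)\big).$$
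The same ceiling holds for averaged Wasserstein gradients and barycenter references, and its logarithmic term is attained. For a continuum of silos with Gaussian targets, we also identify what survives. As $\alpha\to0$, on average over logarithmic time and uniformly in the dimension, the covariance follows reverse water-filling at rate $\log(1/\alpha)$. Only the split of variance among directions near the water level is left undetermined.

## 1 Introduction

Models that train on their own output lose diversity (Shumailov et al., 2024). Accumulating earlier data stabilizes the loop (Kazdan et al., 2025), and a verifier can steer it (Yi et al., 2025). A verifier, however, has its own limits. Qiao et al. (2026) show that selection toward one local target collapses a Gaussian learner even under accumulation.

They propose that several silos judge the synthetic data together, using Wasserstein gradients or a Wasserstein barycenter, and they report gains over ten generations. Falahati et al. (2026) likewise show that a mixture of rewards can preserve several separated modes. Both works suggest that enough diverse verifiers will protect the whole distribution. Neither proves this.

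> **(Q1)** *Can many small silos, which together cover the real distribution, prevent the collapse that one silo causes?*

In Section 3 we answer no for high-dimensional sub-Gaussian data, a pool-resampling learner, and every rule that respects similarity to local records and keeps at most half of the samples. As the number of silos grows, the ceiling on the variance falls to that of about $\log(m/\alpha)$ leading directions. This holds even if the silos are identically distributed and the initial model is exactly correct. It also holds for idealized forms of both collaborative schemes of Qiao et al.

> **(Q2)** *Which part of the distribution survives?*

In Section 4 we answer this for fixed continuous scores and an initial model with full support. The loop builds a nearly optimal lossy code for the population of silos, at rate $\log(1/\alpha)$. For Gaussian targets and small $\alpha$, this yields an explicit law in logarithmic time average. Directions whose variance is below a water level are erased, and directions above it lose an amount equal to that level.

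Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Preliminaries

**Silos and selection.** Samples lie in a Polish metric space, which is $\mathbb R^d$ unless stated otherwise. Silos are indexed by a probability space $(\mathcal K,\lambda)$. For $K$ silos, $\lambda$ is uniform. Silo $k$ holds records $y_{k1},\dots,y_{km}$.

At generation $t$ the generator is $P_t$, and silo $k$ uses a score $f_{k,t}$, with lower values preferred. Scores are jointly measurable and may depend on the whole past. The silo keeps the best fraction $\alpha$ of $P_t$, breaking ties at random. Its acceptance probability $A_{k,t}(x)\in[0,1]$ therefore satisfies
$$\int A_{k,t}\,dP_t=\alpha,\qquad f_{k,t}(x')<f_{k,t}(x)\ \Longrightarrow\ A_{k,t}(x)\big(1-A_{k,t}(x')\big)=0. \tag{1}$$

**The Accumulate loop.** To produce one sample, draw a silo $\mathbf k\sim\lambda$ and then draw $X_t$ from $\alpha^{-1}A_{\mathbf k,t}P_t$. Let $S_t$ be the law of $X_t$ given the past, so that $S_t\le P_t/\alpha$. Each generation adds $n\ge1$ independent samples $X_{t,i}\sim S_t$ to the pool. The learner reproduces the pool, in which the initial model has weight $n_0>0$:
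$$P_t=\frac{n_0P_0+\sum_{s<t}\sum_{i\le n}\delta_{X_{s,i}}}{n_0+nt}. \tag{2}$$
Selection by truncation follows Qiao et al., but we replace their Gaussian fit by a learner with no capacity limit. Without selection, (2) is a Pólya urn with $\mathbb EP_t=P_0$ (Blackwell and MacQueen, 1973). Any systematic loss is therefore due to selection.

**Notation.** We write $\Pr_t$ and $\mathbb E_t$ for conditioning on the past, $\|\cdot\|_1$ for the nuclear norm, and $C$ for absolute constants. Generation $t$ contributes a share of about $1/t$ to the pool, so the natural time average is
$$\langle a_t\rangle=\limsup_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\frac{a_t}{t}.$$

**Reverse water-filling.** Let $\Gamma\succ0$ have eigenvalues $\gamma_i$, the largest being $\sigma^2$. For $R>0$, define the water level $\theta_R$ and the matrix $\Sigma_R$ by
$$\tfrac12\sum_i\log_+(\gamma_i/\theta_R)=R,\qquad \Sigma_R=(\Gamma-\theta_RI)_+ .$$
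The optimal reproduction of $\mathcal N(0,\Gamma)$ at $R$ nats under squared error is $\mathcal N(0,\Sigma_R)$ (Cover and Thomas, 2006). Since $\theta\log(\gamma/\theta)\le\gamma-\theta\le\gamma\log(\gamma/\theta)$ for $\gamma\ge\theta$,
$$2\theta_RR\le\operatorname{tr}\Sigma_R\le2\sigma^2R. \tag{3}$$

## 3 A Ceiling on Diversity

### 3.1 Similarity Precipitates Model Collapse

**Definition 1.** A score $f$ *respects similarity* to a finite set if $f(x')<f(x)$ whenever $x'$ is strictly closer than $x$ to every point of the set.

Examples include distance to the centroid, nearest-neighbor distance, and negative kernel density with a strictly decreasing radial kernel. They also include Kantorovich potentials $\min_j(|x-y_j|^p-g_j)$, for any $p>0$ and any offsets $g_j$. The calibrated Wasserstein gradient of Qiao et al. is an increasing affine function of such a potential.

**Assumption 1.** There are $K$ silos in $\mathbb R^d$. Put $\ell=\lceil\alpha K/100\rceil$. Each generation follows one of these protocols.

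- **Local selection.** Each silo's score respects similarity to its own records.
- **Averaged gradients.** All silos use $\sum_k\pi_kf_k$, where $0\le\pi_k\le1/\ell$, $\sum_k\pi_k=1$, and for all $x,x'$,
$$f_k(x)-f_k(x')\ge\min_j\big(|x-y_{kj}|^2-|x'-y_{kj}|^2\big).$$
- **Barycenter reference.** All silos use one score that respects similarity to a finite subset of the convex hull of the averages $\frac1K\sum_ky_{kj_k}$.

The second protocol covers exact and entropic potentials for the squared cost. It idealizes Scheme I of Qiao et al., with bounded linear weights in place of their greedy aggregation. The third idealizes their Scheme II, since every $W_2$ barycenter of the local empirical measures is supported on those averages (Anderes et al., 2016).

The *coalition radius* $\rho$ is the largest norm of an average of $\ell$ records taken from distinct silos. The origin is arbitrary and is best placed at the mean of the data.

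**Theorem 1 (Diversity Ceiling).** *Let $\alpha\le1/2$, let Assumption 1 hold, and let $P_0$ have a finite second moment. For every $r$ with $P_0(|x|\le r)>0$, almost surely*
$$\int_{|x|>r+24\rho}(1+|x|^2)\,dP_t=O(t^{-1/2}).$$
*Suppose also that $P_0$ has full support and that the $Km$ records are independent draws with $\mathbb Ee^{v\cdot Y}\le e^{v^\top\Gamma v/2}$ for all $v$. They may be divided among the silos in any way. Then, with probability at least $1-\beta$ over the records, almost surely*
$$\limsup_{t\to\infty}\operatorname{tr}\operatorname{Cov}(P_t)\le C\left(\|\Gamma\|\log\frac m\alpha+\frac{\operatorname{tr}\Gamma+\|\Gamma\|\log(1/\beta)}{\alpha K}\right).$$

The proof is in Appendix B.2. Gaussian data have total variance $\operatorname{tr}\Gamma$. Once $K\gg1/\alpha$, keeping a constant share of it requires $m/\alpha$ to be exponential in the effective dimension $\operatorname{tr}\Gamma/\|\Gamma\|$. The scores may use other silos' data, or even the true distribution, and the ceiling still applies.

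The mechanism is a vote. A distant sample loses to a sufficiently more central one at almost every silo. The difficulty is that adaptive scores can rank samples at similar radii in many ways, which could carry mass outward step by step. We rule this out by showing that the share of time during which a ball is underpopulated decays geometrically in its radius.

### 3.2 Beyond Euclidean Data

The vote needs only concentration of measure. For any population of silos, let $Q$ be the law of a uniformly chosen record of a random silo.

**Theorem 2 (Collapse in Metric Spaces).** *Let $\alpha\le1/2$, and let each silo's score respect similarity to its $m$ records. Assume one of the following.*

1. *The space is $\mathbb R^d$, and $Q(v\cdot y>z)\le e^{-z^2/2\sigma^2}$ for all unit vectors $v$ and $z>0$. Put $\Phi(x)=|x|$.*
2. *$Q$ has a finite first moment, and $Q(h-\int h\,dQ\ge z)\le e^{-z^2/2\sigma^2}$ for all $1$-Lipschitz $h$ and $z>0$. Put $\Phi(x)=\int\operatorname{dist}(x,y)\,Q(dy)$.*

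*Let $\rho=\sigma\sqrt{2\log(100m/\alpha)}$. If $P_0(\Phi\le r)>0$ and $\varphi\ge0$ is $P_0$-integrable, then almost surely*
$$\int_{\Phi>r+24\rho}\varphi\,dP_t=O(t^{-1/2}).$$

The proof is in Appendix B.3. As an example, take strings of $d$ independent Bernoulli$(1/4)$ bits under Hamming distance, and start from $P_0=Q$. Real strings have about $d/4$ ones. The generator ends up on strings with $O(\sqrt{d\log(m/\alpha)})$ ones.

## 4 What Survives Collapse

### 4.1 Selection Is Lossy Compression

Regard the selected sample as a description of the silo that chose it, and the score as a distortion. A *test channel* is any random map from the silo $\mathbf k$ to a point $X^\circ$, drawn independently of $X_t$ given $\mathbf k$. Its information density $\iota$ is the log-density of $(\mathbf k,X^\circ)$ with respect to the product of its marginals. We consider channels for which this density exists.

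**Theorem 3 (The Loop Learns a Code).** *Let the scores $f_k:\mathbb R^d\to\mathbb R$ be continuous and fixed in time, let $P_0$ have full support, and put $R=\log(1/\alpha)$. Almost surely, the following hold.*

*(a) Given the past, the mutual information between $\mathbf k$ and $X_t$ is at most $R$.*

*(b) For every $x$ and $\delta>0$, $\ \big\langle\Pr_t\big(f_{\mathbf k}(X_t)>f_{\mathbf k}(x)+\delta\big)\big\rangle\le\alpha$.*

*(c) For every test channel, $u\ge0$ and $\delta>0$,*
$$\big\langle\Pr\nolimits_t\big(f_{\mathbf k}(X_t)>f_{\mathbf k}(X^\circ)+\delta\big)\big\rangle\le\Pr(\iota>R-u)+e^{-u}.$$

The proof is in Appendix B.4. The loop carries at most $R$ nats about the silo, yet it does as well as any channel whose information density is concentrated somewhat below $R$. No distributional assumption is needed.

### 4.2 The Water-Filling Law

Now give each silo one target $y$ and the score $|x-y|^2$, as in centroid matching. Let the targets have law $\mathcal N(0,\Gamma)$ with $\Gamma\succ0$. Put $R=\log(1/\alpha)$ and $V=\operatorname{tr}\Sigma_R$.

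For a margin $\kappa$, let $U_-$ project onto the eigenvectors of $\Gamma$ with $\gamma_i\le(1-\kappa)\theta_R$. Let $U_+$ project onto those with $\gamma_i\ge(1+\kappa)\theta_R$. For a law $P$ with mean $\mu$ and second-moment matrix $M$, define
$$\operatorname{err}(P)=|\mu|^2+|\operatorname{tr}M-V|+\operatorname{tr}(U_-M)+\|U_+(M-\Sigma_R)U_+\|_1 .$$

**Theorem 4 (Water-Filling Law).** *There are absolute constants $C$ and $R_0$ with the following property. Let $R\ge R_0$, $\varepsilon=(\log R/R)^{1/4}$ and $\varepsilon^2\le\kappa\le1/2$. For every dimension, every $\Gamma\succ0$, and every $P_0$ with full support and finite second moment, almost surely*
$$\langle\operatorname{err}(P_t)\rangle\le C\,\frac{\varepsilon}{\sqrt\kappa}\,V .$$

The proof is in Appendix B.5. With $\kappa=\varepsilon$, both the margin and the relative error vanish as $\alpha\to0$. Up to this error, the mean is correct and the total variance is $V$. Directions below the water level disappear, and directions above it keep variance $\gamma_i-\theta_R$.

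The error is measured against the surviving variance $V$, which can be far smaller than $\operatorname{tr}\Gamma$. It is evaluated at each generation before averaging, so the theorem also excludes a point mass that wanders over time.

### 4.3 The Ceiling Is Attained

**Theorem 5 (Sharpness in $m/\alpha$).** *Consider a continuum of silos, each with $m$ independent $\mathcal N(0,I_d)$ records and the similarity-respecting score*
$$f_k(x)=\min_j\big(|x-y_{kj}|^2-|y_{kj}|^2\big).$$
*Let $P_0$ have full support, $d\ge1/\alpha$, $8\le\Lambda\le1/(2\alpha)$ and $L=\log(m/\alpha)$. Almost surely,*
$$\Big\langle P_t\Big(\big||x|-\sqrt{2L}\big|>C\sqrt{\log(\Lambda L)}\Big)\Big\rangle\le\frac7\Lambda .$$

The proof is in Appendix B.6. Real data lie near the sphere of radius $\sqrt d$, while the generator moves to radius $\sqrt{2\log(m/\alpha)}$.

## 5 Lessons Learned

**Similarity Is Itself a Bias.** The ceiling holds for identically distributed silos. Removing heterogeneity therefore does not remove collapse. What matters is that each verifier compares samples with only a few records.

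**More Silos Do Not Replace More Records.** The total amount of real data, $Km$, can grow without bound while the variance stays at $O(\|\Gamma\|\log(m/\alpha))$. A remedy must leave the setting of Theorem 1. For example, it could pool records, add real data, or sometimes reject a sample that is closer to every local record.

## Impact Statement

These results identify a long-run risk for consortia that filter synthetic data by resemblance to local records. In Theorem 4, the low-variance features are the ones erased.

**Limitations.** The theorems concern the learner (2), and they do not cover Gaussian or neural learners. They are asymptotic in time. The implied constants in $O(t^{-1/2})$ are random and can be very large when $P_0$ has little mass near the center, so our results do not conflict with gains over ten generations. Theorems 3–5 are time averages. The constant $R_0$ is large, so Theorem 4 is an asymptotic law and gives no numerical prediction at $\alpha=1/4$. We do not prove that the dependence on $K$ in Theorem 1 is optimal.

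## Appendix A. Related Work

### A.1 Model Collapse under Selection

Ferbach et al. (2024) show that curation by one reward concentrates a model on its maximizers. Yi et al. (2025) show that verified linear regression converges to the verifier's center of knowledge. Zhao et al. (2025) and Wei et al. (2026) treat heterogeneous and evolving preferences.

Falahati et al. (2026) prove that a mixture of rewards preserves separated basins under a leakage condition. This is consistent with Theorem 1, which gives no useful bound when $K$ is of order $1/\alpha$ or smaller. Gonzalez et al. (2025) prove convergence of nearest-neighbor selection in a different loop, where a variation operator creates new points near the selected ones.

### A.2 Compression and Voting

The closest conceptual predecessor of Section 4 is the natural type selection of Zamir and Rose (2001). They update a random codebook using codewords that match the source within a fixed distortion. For long memoryless blocks, this approaches the optimal reproduction law. Our loop fixes the retention ratio, uses batches of constant size, and needs no block structure.

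The change of measure in Theorem 3(c) is standard in one-shot coding (Kostina and Verdú, 2012). Theorem 3(b) is a form of the stability of lotteries in committee selection (Cheng et al., 2020). Lemma 1 is an urn version of the regret bound for multiplicative weights (Freund and Schapire, 1999). The advantage of central points is familiar from supermajority voting (Caplin and Nalebuff, 1988) and nearest-neighbor hubness (Radovanović et al., 2010).

### A.3 Optimal Transport

Le Coz et al. (2023) observe numerically that barycenters of small samples lose variance as the dimension grows. Peng et al. (2026) prove inconsistency under sparse sampling on the line. Neither studies retraining.

**Research Gap.** To our knowledge, earlier work gives neither a diversity bound that holds for all similarity-respecting adaptive verifiers nor the surviving spectrum under top-$\alpha$ selection.

## Appendix B. Proof

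### B.1 Auxiliary Lemmata

Put $\tau_t=n/(n_0+nt)=1/t+O(t^{-2})$. For bounded sequences, the weights $\tau_t$ and $1/t$ give the same value of $\langle\cdot\rangle$. This functional is monotone and subadditive.

**Lemma 1 (No Region Outgrows the Pool).** *Let $P_0(E)>0$ and $b_t=P_t(E)$. For every Lipschitz $h:[0,1]\to[0,\infty)$, almost surely*
$$\big\langle h(b_t)\,(S_t(E)/b_t-1)\big\rangle\le0 .$$

*Proof.* Let $\nu_t=(n_0+nt)b_t$ and $\xi_t=\nu_{t+1}-\nu_t\in[0,n]$. Telescoping gives the deterministic bound
$$\sum_t\frac{\xi_t^2}{\nu_t^2}\le n\Big(1+\frac n{\nu_0}\Big)\sum_t\Big(\frac1{\nu_t}-\frac1{\nu_{t+1}}\Big)\le\frac n{\nu_0}\Big(1+\frac n{\nu_0}\Big).$$
For $z_t=\log b_t$ we have $z_{t+1}-z_t=\xi_t/\nu_t-\tau_t+O(\xi_t^2/\nu_t^2+\tau_t^2)$.

On $z\le0$, the function $H(z)=-\int_z^0h(e^s)\,ds$ is nonpositive and has a bounded Lipschitz derivative. Taylor expansion therefore gives
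$$0\ge H(z_T)=\sum_{t<T}h(b_t)\big(\xi_t/\nu_t-\tau_t\big)+O(1).$$
The martingale $\sum_t h(b_t)(\xi_t-\mathbb E_t\xi_t)/\nu_t$ is bounded in $L^2$, so it converges almost surely. Finally, $\mathbb E_t\xi_t/\nu_t=\tau_tS_t(E)/b_t$. Divide by $\log T$. ∎

**Lemma 2 (Pooling).** *For bounded measurable $\varphi$, almost surely*
$$\int\varphi\,dP_T-\frac1T\sum_{t<T}\int\varphi\,dS_t\to0 .$$
*For bounded $e_t\ge0$, we have $\big\langle\frac1T\sum_{t<T}e_t\big\rangle\le\langle e_t\rangle$.*

*Proof.* The first claim follows from (2) and the strong law for bounded martingale differences. For the second, exchange the sums and use $\sum_{T>t}T^{-2}\le1/t$. ∎

**Lemma 3 (Outvoting).** *Let $\alpha\le1/2$ and $\rho\ge0$, and let $\Phi$ be measurable. Suppose that for all $t,x,x'$,*
$$\Phi(x)>\Phi(x')+2\rho\ \Longrightarrow\ \int A_{k,t}(x)\big(1-A_{k,t}(x')\big)\,\lambda(dk)\le\frac\alpha{100}. \tag{4}$$
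*If $P_0(\Phi\le r)>0$ and $\varphi\ge0$ is $P_0$-integrable, then almost surely $\int_{\Phi>r+24\rho}\varphi\,dP_t=O(t^{-1/2})$.*

*Proof.* Let $B_i=\{\Phi\le r+2\rho i\}$ and $b_i=P_t(B_i)>0$. We suppress the index $t$ where possible.

**Step 1: One round of selection.** Fix $i$ and define
$$u_k=\frac1{b_i}\int_{B_i}(1-A_k)\,dP_t,\qquad z_k=\frac1\alpha\int_{B_{i+1}^c}A_k\,dP_t .$$
Both lie in $[0,1]$. Write $\bar u,\bar z$ for their $\lambda$-averages, so that $S_t(B_i)=b_i(1-\bar u)/\alpha$ and $S_t(B_{i+1}^c)=\bar z$. Integrating (4) and using (1) gives
$$\int u_kz_k\,d\lambda\le0.01,\qquad (1-u_k)b_i+\alpha z_k\le\alpha,\qquad z_k\ge1-b_{i+1}/\alpha .$$
We draw three consequences.

(i) If $b_{i+1}\le0.8\alpha$, then $z_k\ge0.2$ for all $k$. Hence $\bar u\le0.05$ and $S_t(B_i)/b_i\ge0.95/\alpha$.

(ii) Put $a=(1-b_i/\alpha)_+$. The middle inequality gives $z_k\le a+u_k$. Multiplying by $z_k$, averaging and applying Jensen's inequality gives $\bar z^2\le a\bar z+0.01$. Thus $\bar z\le a+0.1$, that is,
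$$S_t(B_{i+1})\ge0.9-(1-b_i/\alpha)_+ .$$

(iii) If $b_i\ge1.1\alpha$, then $u_k\ge1/11$ for all $k$. For $x\notin B_{i+1}$, (4) gives $\int A_k(x)u_k\,d\lambda\le\alpha/100$. Hence $dS_t/dP_t\le0.11$ outside $B_{i+1}$.

**Step 2: Large balls are rarely underpopulated.** Let $w(b)=(1-b/(0.8\alpha))_+$. If $w(b_{i+1})>0$, then (i) applies, and $w(b_i)\ge w(b_{i+1})$. So at every time,
$$w(b_i)\,\frac{S_t(B_i)}{b_i}\ge\frac{0.95}\alpha\,w(b_{i+1}).$$
Lemma 1 with $h=w$ yields $\langle w(b_{i+1})\rangle\le(\alpha/0.95)\langle w(b_i)\rangle$. Since $w\le1$ and $\alpha\le1/2$,
$$\langle w(b_{10})\rangle\le(\alpha/0.95)\,1.9^{-9}.$$

**Step 3: Crossing the level $\alpha$.** Let $\omega(b)=(1-b/(1.2\alpha))_+$. We have $(1-b/\alpha)_+\le0.2+0.8w(b)$, so (ii) gives $S_t(B_{11})\ge0.7-0.8w(b_{10})$. When $\omega(b_{11})>0$, we have $b_{11}<0.6$. Therefore
$$\omega(b_{11})\big(S_t(B_{11})-b_{11}\big)\ge0.1\,\omega(b_{11})-0.8\,w(b_{10}).$$
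Lemma 1 with $h(b)=b\,\omega(b)$ gives $\langle\omega(b_{11})\rangle\le8\langle w(b_{10})\rangle$. Also $\mathbf 1\{b<1.1\alpha\}\le12\,\omega(b)$. Hence
$$\big\langle\mathbf 1\{b_{11}<1.1\alpha\}\big\rangle\le\frac{96\,\alpha}{0.95\cdot1.9^9}\le0.32\,\alpha. \tag{5}$$

**Step 4: Extinction.** Let
$$Z_t=(n_0+nt)\int_{B_{12}^c}\varphi\,dP_t,\qquad c_t=0.11+\alpha^{-1}\mathbf 1\{b_{11}<1.1\alpha\}.$$
By (iii) and $S_t\le P_t/\alpha$, we have $\mathbb E_tZ_{t+1}\le(1+\tau_tc_t)Z_t$. Thus $Z_t/\prod_{s<t}(1+\tau_sc_s)$ is a nonnegative supermartingale, and it is almost surely bounded. By (5), $\langle c_t\rangle\le0.43$, so $Z_t=O(t^{0.44})$. Divide by $n_0+nt$. ∎

The last lemma uses the notation of Section 4.2. Define the gain
$$g(x,y)=|y|^2-|x-y|^2=2x\cdot y-|x|^2.$$
For $R/2\le R'\le R$, write $\theta'=\theta_{R'}$, $\Sigma'=\Sigma_{R'}$, $\Delta=\Gamma-\Sigma'$ and $\zeta=2\theta'(R-R')$. Then $\theta'\ge\theta_R$ and $0\prec\Delta\preceq\theta'I$. By (3),
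$$\theta'\le V/R,\qquad \zeta\le2V(R-R')/R\le V. \tag{6}$$

**Lemma 4 (Stability of Water-Filling).** *Let $Y\sim\mathcal N(0,\Gamma)$, and let $X$ be square integrable with $I(X;Y)\le R$. Put $\eta=\operatorname{tr}\Sigma'-\mathbb Eg(X,Y)+\zeta$. Then $\eta\ge0$, and for $0<\kappa\le1/2$,*
$$\operatorname{err}(\operatorname{Law}X)\le C\big(\sqrt{V\eta/\kappa}+\eta/\kappa+\zeta\big).$$

*Proof.* Let $\hat X=\mathbb E[Y\mid X]$ and $\hat M=\mathbb E\hat X\hat X^\top$. Then
$$\mathbb Eg(X,Y)=\operatorname{tr}\hat M-\mathbb E|X-\hat X|^2. \tag{7}$$
The residual $Y-\hat X$ has covariance $D=\Gamma-\hat M$. This matrix is positive definite because $I(X;Y)<\infty$. The Gaussian maximum-entropy bound gives $R\ge\frac12\log\det(\Gamma D^{-1})$, while $R'=\frac12\log\det(\Gamma\Delta^{-1})$.

Let $e_i>-1$ be the eigenvalues of $H=\Delta^{-1/2}(\Sigma'-\hat M)\Delta^{-1/2}$. Since $D=\Delta^{1/2}(I+H)\Delta^{1/2}$, we obtain $\zeta\ge-\theta'\sum_i\log(1+e_i)$.

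The matrix $G=\theta'\Delta^{-1}-I$ is positive semidefinite and satisfies $G\Sigma'=0$. Hence $\operatorname{tr}(\Sigma'-\hat M)=\theta'\operatorname{tr}H+\operatorname{tr}(G\hat M)$. With $\psi(e)=e-\log(1+e)\ge0$, these facts combine to give
$$\eta\ge\mathbb E|X-\hat X|^2+\operatorname{tr}(G\hat M)+\theta'\sum_i\psi(e_i). \tag{8}$$
All three terms are nonnegative. We now bound each part of the error.

*Mean and trace.* Since $\mathbb E\hat X=0$, we have $|\mathbb EX|^2\le\eta$. By (7) and (8), $\operatorname{tr}\hat M-\operatorname{tr}\Sigma'\in[\zeta-\eta,\zeta]$. In particular, $\operatorname{tr}\hat M\le2V$.

*Erased directions.* We have $G\succeq\kappa U_-$, so $\operatorname{tr}(U_-\hat M)\le\eta/\kappa$.

*Retained directions.* The rank $k$ of $U_+$ is at most $2R/\log(1+\kappa)\le4R/\kappa$. The bound $\psi(e)\ge e^2/(2+2|e|)$ implies $|e|\le\sqrt{2\psi(e)}+2\psi(e)$.

The matrix $U_+(\Sigma'-\hat M)U_+$ has rank at most $k$. Its singular values are at most $\theta'$ times the corresponding ones of $H$. By Cauchy–Schwarz, (8) and (6),
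$$\|U_+(\Sigma'-\hat M)U_+\|_1\le\sqrt{2k\theta'\eta}+2\eta\le\sqrt{8V\eta/\kappa}+2\eta .$$

*Replacing $\hat M$ and $\Sigma'$.* Cauchy–Schwarz gives
$$\|\mathbb EXX^\top-\hat M\|_1\le\sqrt\eta\,\big(2\sqrt{2V}+\sqrt\eta\big).$$
For $\gamma_i>\theta_R$, the corresponding eigenvalue of $\Sigma_R-\Sigma'$ is
$$\min(\gamma_i,\theta')-\theta_R\le\theta'\big[\log_+(\gamma_i/\theta_R)-\log_+(\gamma_i/\theta')\big].$$
The other eigenvalues are zero. Summing gives $\|\Sigma_R-\Sigma'\|_1\le\zeta$. The triangle inequality completes the proof. ∎

### B.2 Proof of Theorem 1

We verify (4) with $\Phi(x)=|x|$. Suppose $|x|>|x'|+2\rho$, and let $v=(x-x')/|x-x'|$. Whenever $v\cdot y\le\rho$,
$$|x-y|^2-|x'-y|^2\ge(|x|+|x'|)(|x|-|x'|)-2\rho|x-x'|>0. \tag{9}$$

*Local selection.* At most $\ell-1<\alpha K/100$ silos hold a record with $v\cdot y>\rho$. Otherwise, $\ell$ such records would have an average of norm greater than $\rho$. By (9), every other silo strictly prefers $x'$. Then (1) gives (4).

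*Averaged gradients.* The left side of (9) is affine in $y$. The common score therefore satisfies
$$f(x)-f(x')\ge|x-\bar y|^2-|x'-\bar y|^2,\qquad \bar y=\sum_k\pi_ky_{kj_k},$$
for some indices $j_k$. Since $\pi_k\le1/\ell$, the vector $\pi$ is a convex combination of uniform distributions on $\ell$-subsets. So $|\bar y|\le\rho$, and (9) gives $f(x)>f(x')$. The integral in (4) is zero.

*Barycenter reference.* The same argument with $\pi_k=1/K$ shows that every reference point has norm at most $\rho$. The integral in (4) is again zero.

Lemma 3 with $\varphi=1+|x|^2$ proves the first claim. If $P_0$ has full support, letting $r\downarrow0$ along a sequence gives $\limsup_t\int|x|^2\,dP_t\le(24\rho)^2$.

It remains to bound $\rho$. We use the following consequence of Hsu et al. (2012, Theorem 2.1). If $\mathbb Ee^{v\cdot Y}\le e^{v^\top\Gamma v/2}$ for all $v$, then for $s>0$,
$$\Pr\big(|Y|>\sqrt{\operatorname{tr}\Gamma}+\sqrt{2\|\Gamma\|s}\big)\le e^{-s}.$$
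An average of $\ell$ records satisfies the hypothesis with $\Gamma/\ell$. There are at most $(eKm/\ell)^\ell\le(100em/\alpha)^\ell$ subsets of $\ell$ records. By a union bound, with probability at least $1-\beta$,
$$\rho\le\sqrt{\frac{\operatorname{tr}\Gamma}\ell}+\sqrt{2\|\Gamma\|\Big(\log\frac{100em}\alpha+\frac{\log(1/\beta)}\ell\Big)} .$$
This holds for all divisions of the records simultaneously. Substitute $\ell\ge\alpha K/100$ and use $m/\alpha\ge2$. ∎

### B.3 Proof of Theorem 2

Suppose $\Phi(x)>\Phi(x')+2\rho$. Call a record *exceptional* if it is not strictly closer to $x'$ than to $x$.

In case 1, (9) shows that an exceptional record has $v\cdot y>\rho$. In case 2, the function $h(y)=\frac12(\operatorname{dist}(x',y)-\operatorname{dist}(x,y))$ is $1$-Lipschitz, has mean below $-\rho$, and is nonnegative at exceptional records.

In both cases, the exceptional records have $Q$-measure at most $e^{-\rho^2/2\sigma^2}=\alpha/(100m)$. So the silos holding any such record have $\lambda$-measure at most $\alpha/100$. All other silos strictly prefer $x'$. This proves (4), and Lemma 3 applies. ∎

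### B.4 Proof of Theorem 3

(a) Given the past, the law of $(\mathbf k,X_t)$ has density at most $e^R$ with respect to $\lambda\otimes P_t$. Its divergence from this product is at most $R$. Mutual information is the smallest divergence from any product measure.

(b) Work on the almost sure event on which Lemma 1, with $h=1$, holds for every open ball with rational center and radius. Fix $x$ and $\delta,\delta'>0$. By continuity, some such ball $E\ni x$ satisfies
$$\lambda\{k:\sup\nolimits_Ef_k>f_k(x)+\delta\}\le\delta'.$$
Suppose a silo outside this set accepts a point whose score exceeds $f_k(x)+\delta$. By (1), it then accepts all of $E$. The silos that accept all of $E$ have measure at most $\alpha S_t(E)/P_t(E)$. Therefore
$$\Pr\nolimits_t\big(f_{\mathbf k}(X_t)>f_{\mathbf k}(x)+\delta\big)\le\delta'+\alpha\,S_t(E)/P_t(E).$$
Take time averages, apply Lemma 1, and let $\delta'\downarrow0$.

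(c) Let $\Pi$ be the law of $X^\circ$. On $\{\iota\le R-u\}$, the law of $(\mathbf k,X^\circ)$ is at most $e^{R-u}\lambda\otimes\Pi$. By conditional independence, the probability in (c) is at most
$$\Pr(\iota>R-u)+e^{R-u}\int\Pr\nolimits_t\big(f_{\mathbf k}(X_t)>f_{\mathbf k}(x)+\delta\big)\,\Pi(dx).$$
By (b) and the reverse Fatou lemma, the time average of the integral is at most $\alpha=e^{-R}$. ∎

### B.5 Proof of Theorem 4

Let $Y$ be the target of the selecting silo. Put $u=\sqrt{32R\log R}$ and $R'=R-2u$. Choose $R_0$ so large that $R\ge R_0$ implies $u\le R/4$ and $e^{-u}\le R^{-4}$. By (3), $\sigma^2\le V+\theta_R\le2V$.

**Step 1: Truncation.** Apply Theorem 2 with $m=1$ and $r=\rho$. The ball $B$ of radius $25\rho\le C\sigma\sqrt R$ satisfies
$$\int_{B^c}(1+|x|^2)\,dP_t\to0,\qquad S_t(B^c)\to0. \tag{10}$$
Let $\tilde X_t=X_t\mathbf 1\{X_t\in B\}$. Given the past, the law of $(\tilde X_t,Y)$ is at most $e^R$ times a product law with second marginal $\mathcal N(0,\Gamma)$. So $I(\tilde X_t;Y)\le R$.

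For the same reason, $W=\tilde X_t\cdot Y/(\sigma|\tilde X_t|)$, set to zero when $\tilde X_t=0$, satisfies $\Pr_t(|W|>z)\le2e^{R-z^2/2}$. Thus $\mathbb E_tW^2\le CR$, and
$$\big(\mathbb E_t\,g(\tilde X_t,Y)^2\big)^{1/2}\le C\sigma^2R. \tag{11}$$

**Step 2: A test channel.** Take the joint law $Y=X^\circ+N$, with independent $X^\circ\sim\mathcal N(0,\Sigma')$ and $N\sim\mathcal N(0,\Delta)$. Its information density is
$$\iota=R'+\tfrac12\big(Y^\top\Gamma^{-1}Y-N^\top\Delta^{-1}N\big).$$
In the eigenbasis of $\Gamma$, only coordinates with $\gamma_i>\theta'$ contribute. Each contributes $(a^2-b^2)/2$, where $a,b$ are standard normals with correlation $\sqrt{\theta'/\gamma_i}$.

Since $a-b$ and $a+b$ are independent, we can write $\iota-R'=\sum_ic_i\xi_i\xi_i'$. Here the $\xi_i,\xi_i'$ are independent standard normals, and $c_i^2=1-\theta'/\gamma_i\le\log(\gamma_i/\theta')$. Hence $\sum_ic_i^2\le2R$. For $s^2\le1/2$,
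$$\mathbb Ee^{s(\iota-R')}=\prod_i(1-s^2c_i^2)^{-1/2}\le e^{2s^2R}.$$
Taking $s=u/(4R)$ gives $\Pr(\iota>R-u)\le e^{-u^2/8R}=R^{-4}$.

Also, $g(X^\circ,Y)=|X^\circ|^2+2X^\circ\cdot N$ has mean $\operatorname{tr}\Sigma'$. By (3), its $L^2$ norm is at most $\sqrt3\operatorname{tr}\Sigma'+2\sigma\sqrt{\operatorname{tr}\Sigma'}\le C\sigma^2R$.

**Step 3: The loop is nearly optimal.** For $\delta>0$, let
$$p_t=\Pr\nolimits_t\big(g(\tilde X_t,Y)<g(X^\circ,Y)-\delta\big).$$
Theorem 3(c) and (10) give $\langle p_t\rangle\le2R^{-4}$. By Cauchy–Schwarz, (11) and Step 2,
$$\operatorname{tr}\Sigma'-\mathbb E_tg(\tilde X_t,Y)\le\delta+C\sigma^2R\sqrt{p_t}.$$
Let $\eta_t\ge0$ be the quantity of Lemma 4 for $(\tilde X_t,Y)$, given the past. By (6), $\zeta\le4uV/R\le C\varepsilon^2V$. Averaging, applying Jensen's inequality and letting $\delta\downarrow0$ gives
$$\langle\eta_t\rangle\le C\sigma^2/R+\zeta\le C\varepsilon^2V.$$
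Lemma 4 and Jensen's inequality now yield
$$\big\langle\operatorname{err}(\operatorname{Law}_t\tilde X_t)\big\rangle\le C\big(\varepsilon/\sqrt\kappa+\varepsilon^2/\kappa\big)V\le C\varepsilon V/\sqrt\kappa,$$
where the last step uses $\kappa\ge\varepsilon^2$.

**Step 4: From selected samples to the generator.** The error is a convex function of $(\mu,M)$ and is Lipschitz on bounded sets. Apply Lemma 2 to the entries of $x\mathbf 1_B$ and $xx^\top\mathbf 1_B$, and use (10). This gives
$$\operatorname{err}(P_T)\le\frac1T\sum_{t<T}\operatorname{err}(\operatorname{Law}_t\tilde X_t)+o(1).$$
The second part of Lemma 2 completes the proof. ∎

### B.6 Proof of Theorem 5

Here $f_k(x)=|x|^2-2\max_jx\cdot y_{kj}$. Put $p=\Lambda\alpha\le1/2$. Choose $r\ge0$ so that the maximum of $m$ independent standard normals exceeds $r$ with probability $p$.

The normal tail $\bar F$ then satisfies $p/m\le\bar F(r)\le2p/m$. We use the standard bounds
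$$\frac{e^{-r^2/2}}{\sqrt{2\pi}\,(1+r)}\le\bar F(r)\le e^{-r^2/2}.$$
They give $2L-C\log(\Lambda L)\le r^2\le2L$.

Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors. Let $J$ count the indices $i$ with $\max_j\mathbf e_i\cdot y_{\mathbf kj}\ge r$. Then $J$ is Binomial$(d,p)$, and each such index has $f_{\mathbf k}(r\mathbf e_i)\le-r^2$.

Let $\mathcal B_t$ be the event $f_{\mathbf k}(X_t)>1-r^2$. Summing Theorem 3(b) over the points $r\mathbf e_i$, with $\delta=1$, gives $\langle\mathbb E_t[J\mathbf 1_{\mathcal B_t}]\rangle\le d\alpha$. Chebyshev's inequality and $d\alpha\ge1$ give $\Pr(J<dp/2)\le4/(dp)\le4/\Lambda$. Therefore
$$\langle\Pr\nolimits_t(\mathcal B_t)\rangle\le\frac4\Lambda+\frac{2\alpha}p=\frac6\Lambda .$$

Put $z^2=2L+2\log\Lambda$. The law of $(\mathbf k,X_t)$ is at most $\alpha^{-1}\lambda\otimes P_t$, so
$$\Pr\nolimits_t\big(\max\nolimits_jX_t\cdot y_{\mathbf kj}>z|X_t|\big)\le(m/\alpha)\,e^{-z^2/2}=1/\Lambda .$$
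Outside this event and $\mathcal B_t$, we have $|X_t|^2-2z|X_t|\le1-r^2$. Hence
$$(|X_t|-z)^2\le z^2-r^2+1\le C\log(\Lambda L).$$
Since $0\le z-\sqrt{2L}\le\sqrt{2\log\Lambda}$, the claim holds with $S_t$ in place of $P_t$. Lemma 2 transfers it to $P_t$. ∎
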